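\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Half-Ball Proof of the SpanCCA Guarantee\\ for Sparse Diagonal CCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse diagonal Canonical Correlation Analysis (CCA) asks for two sparse unit vectors that maximize a given bilinear form. Asteris, Kyrillidis, Koyejo and Poldrack showed that their SpanCCA algorithm, which tries random directions in a rank-$r$ principal subspace, solves this problem up to an additive error $\epsilon\sigma_1+2\sigma_{r+1}$.

We give a simpler proof of their theorem, made of one ratio of volumes and one chain of three inequalities. It uses neither nets nor estimates for spherical caps: the algorithm succeeds as soon as one sample points into a certain half-ball. The proof allows arbitrary structural constraints and shows that $2(1+1/\epsilon)^r\ln(1/\delta)$ rounds suffice for failure probability $\delta$, which is within the stated budget $\widetilde O((2/\epsilon)^r)$. The same chain gives the multiplicative guarantee for the case where only one vector is constrained.
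\end{abstract}

\section{Introduction}

Studies in neuroscience and genomics often record two kinds of measurements on the same subjects and look for a few variables of each kind that vary together. If correlations within each kind are ignored, the data enter only through their $m\times n$ cross-covariance matrix $\mb{A}=\mb{\Sigma}_{\mathrm{XY}}$. The task then becomes the \emph{sparse diagonal CCA} problem
\begin{equation}\label{eq:problem}
  \OPT=\max_{\mb{u}\in\mathcal U,\ \mb{v}\in\mathcal V}\ \mb{u}^\top\mb{A}\mb{v},
\end{equation}
where $\mathcal U\subset\mathbb R^m$ and $\mathcal V\subset\mathbb R^n$ consist of the unit vectors with at most $s_x$ and $s_y$ nonzero entries, respectively. Other choices of these sets encode other kinds of structure. Throughout this paper, $\mathcal U$ and $\mathcal V$ may be any nonempty compact sets of unit vectors, and $\mb{A}$ may be any real matrix.

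Problem~\eqref{eq:problem} is NP-hard. Asteris, Kyrillidis, Koyejo and Poldrack~\cite{spancca} introduced a randomized algorithm for it, SpanCCA. Their main theorem states that after $\widetilde O((2/\epsilon)^r)$ rounds its output is within $\epsilon\sigma_1+2\sigma_{r+1}$ of $\OPT$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $\mb{A}$.

\subsection{Our contributions}

We reprove that theorem for the same algorithm, with the same error and running time. The original proof bounds the covering number of the sphere, deduces that the random samples form a net, and picks a net point near the normalized direction of a low-rank optimizer. It then estimates two perturbation errors. Our observation is that one of these errors need not be estimated, because it has the favorable sign half of the time. This leaves enough room to replace all of the sphere geometry by the fact that the volume of a ball is proportional to the $r$th power of its radius. Table~\ref{tab:compare} compares the two arguments.

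The simpler proof also supplies the stated number of rounds. The net lemma in \cite[Lemma~2]{spancca} asks for a number of samples that grows as $(4/\epsilon)^r$, although the theorem is stated with $(2/\epsilon)^r$. Our base is $1+1/\epsilon<2/\epsilon$.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & Proof in \cite{spancca} & This proof\\
\midrule
Random event & the samples form an $\epsilon/2$-net & one sample points into a half-ball\\
Supporting lemmas & covering number; random nets & none\\
Reference point & normalized; assumes a positive optimum & no normalization or assumption\\
Perturbation estimates & two & one\\
Multiplicative guarantee & a separate lemma & the same inequality\\
Rounds used by the proof & $O\bigl(r(4/\epsilon)^r\ln\frac{4}{\epsilon\delta}\bigr)$ & $\bigl\lceil 2(1+1/\epsilon)^r\ln\frac1\delta\bigr\rceil$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
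\label{tab:compare}
\end{table}

\subsection{Related Work}

The algorithm and both approximation bounds are due to~\cite{spancca}. We also keep two steps of their analysis: comparing the vectors computed in a round with an optimal pair, and paying $\sigma_{r+1}$ twice for the low-rank truncation. SpanCCA builds on sampling methods for constrained PCA~\cite{nnspca,path}. A deterministic relative for matrix variables appears in \cite[Lemmas~3.2 and~3.3]{bcc}. It enumerates a net of the unit ball, so it already works in the ball rather than on the sphere, as we do.

Analyzing a single random sample in place of a net is a known idea. Khot and Naor~\cite{khotnaor} use it for trilinear forms. Closer to our setting, Stevens et al.\ \cite[Theorem~7]{stevens} bound the success probability of one random direction when maximizing a low-rank positive semidefinite form over roots of unity. There the auxiliary variable ranges over a whole sphere, as in Theorem~\ref{thm:free} below, whereas Theorem~\ref{thm:main} constrains both variables.

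Our two probabilistic tools are classical. Ratios of volumes underlie the analysis of pure random search~\cite{brooks} and the usual bound on covering numbers \cite[Lemma~5.2]{vershynin}. Discarding a symmetric random term at the cost of a factor $1/2$ is the idea behind L\'evy's inequalities \cite[Chapter~2]{lt}. What we add is their combination in the half-ball~\eqref{eq:H}. We know of no earlier proof of the SpanCCA guarantee along these lines. No result from the works above is used in our proof.

\section{SpanCCA: An Analysis without Nets}

We first explain the idea, then state the algorithm and its guarantees, and finally prove them.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Let $\mb{B}=\mb{U}\mb{\Sigma}\mb{V}^\top$ be a rank-$r$ truncated singular value decomposition (SVD) of $\mb{A}$, and put $\mb{M}=\mb{U}\mb{\Sigma}$. We set $\sigma_j=0$ for $j>\min\{m,n\}$, and pad the factors with zeros if $r>\min\{m,n\}$. By the definition of the SVD,
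\begin{equation}\label{eq:svd}
  \mb{B}=\mb{M}\mb{V}^\top,\qquad \|\mb{V}\|=1,\qquad \|\mb{M}\|=\sigma_1,\qquad \|\mb{A}-\mb{B}\|=\sigma_{r+1}.
\end{equation}
Fix a pair $(\mb{u}_\star,\mb{v}_\star)$ that attains the maximum in~\eqref{eq:problem}.

\subsection{Intuition}

A round of SpanCCA draws a direction $\mb{c}\in\mathbb R^r$, chooses $\mb{u}\in\mathcal U$ to maximize $\mb{u}^\top\mb{M}\mb{c}$, and pairs it with the best $\mb{v}\in\mathcal V$. The ideal direction is that of $\mb{z}=\mb{V}^\top\mb{v}_\star$. If the round uses the direction of $\mb{z}+\mb{w}$ instead, the choice of $\mb{u}$ bounds the resulting loss:
\[
  (\mb{u}_\star-\mb{u})^\top\mb{B}\mb{v}_\star\ \le\ \mb{u}^\top\mb{M}\mb{w}-\mb{u}_\star^\top\mb{M}\mb{w}.
\]

\paragraph{Covering the sphere.}
A net provides a small $\mb{w}$ for every possible ideal direction. This is more than is needed, since $\mb{z}$ is fixed before the samples are drawn.

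\paragraph{Hitting a ball.}
One may instead wait for a sample near $\mb{z}$ and bound each error term by $\sigma_1\|\mb{w}\|$. This calls for $\|\mb{w}\|\le\epsilon/2$. A ratio of volumes then gives about $(1+2/\epsilon)^r$ rounds, which still exceeds the stated budget by the factor $(1+\epsilon/2)^r$.

\paragraph{Hitting a half-ball.}
The term $\mb{u}_\star^\top\mb{M}\mb{w}$ is a fixed linear function of $\mb{w}$, so it is nonnegative on half of the ball. On that half it can be dropped, and the radius can be doubled to $\epsilon$. We give up a factor $2$ in volume and gain a factor $2^r$.

\subsection{Overview and Guarantees}

Algorithm~\ref{alg} restates SpanCCA. Ties may be broken arbitrarily. Let $\mathrm T_{\mathsf{SVD}}(r)$, $\mathrm T_{\mathcal U}$ and $\mathrm T_{\mathcal V}$ be the costs of the truncated SVD and of maximizing a linear function over $\mathcal U$ and over $\mathcal V$. Under a sparsity constraint, the Cauchy--Schwarz inequality shows that a nonzero linear function is maximized by keeping its $s_x$ (or $s_y$) coefficients of largest magnitude and normalizing. In that case $\mathrm T_{\mathcal U}=O(m)$ and $\mathrm T_{\mathcal V}=O(n)$.

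\begin{algorithm}[ht]
\caption{SpanCCA \cite{spancca}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a real $m\times n$ matrix $\mb{A}$, a rank $r$, and a number of rounds $T$
\STATE compute the factors $\mb{M}$ and $\mb{V}$ in~\eqref{eq:svd}
\FOR{$i=1,\dots,T$}
  \STATE draw $\mb{c}_i$ uniformly from the unit sphere of $\mathbb R^r$, by normalizing a fresh standard Gaussian vector
  \STATE $\mb{u}_i\gets\argmax_{\mb{u}\in\mathcal U}\ \mb{u}^\top\mb{M}\mb{c}_i$
  \STATE $\mb{v}_i\gets\argmax_{\mb{v}\in\mathcal V}\ \mb{u}_i^\top\mb{B}\mb{v}$
\ENDFOR
\STATE output a pair $(\mb{u}_\sharp,\mb{v}_\sharp)=(\mb{u}_i,\mb{v}_i)$ with the largest value of $\mb{u}_i^\top\mb{B}\mb{v}_i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\mb{A}$ be a real $m\times n$ matrix, let $r\ge1$ be an integer, and let $\epsilon,\delta\in(0,1)$. If
\[
  T\ \ge\ 2\,(1+1/\epsilon)^r\ln(1/\delta),
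\]
then with probability at least $1-\delta$ the output $(\mb{u}_\sharp,\mb{v}_\sharp)\in\mathcal U\times\mathcal V$ of Algorithm~\ref{alg} satisfies
\[
  \mb{u}_\sharp^\top\mb{A}\mb{v}_\sharp\ \ge\ \OPT-\epsilon\,\sigma_1-2\,\sigma_{r+1}.
\]
The running time is $\mathrm T_{\mathsf{SVD}}(r)+O\bigl(T\cdot(\mathrm T_{\mathcal U}+\mathrm T_{\mathcal V}+r\max\{m,n\})\bigr)$.
\end{theorem}

Since $(1+1/\epsilon)^r\le 2^{r\log_2(2/\epsilon)}$, this contains \cite[Theorem~1]{spancca}. The failure probability is left implicit in that statement and enters through the net lemma. The companion result \cite[Theorem~2]{spancca} holds with the same number of rounds.

\begin{theorem}\label{thm:free}
In the setting of Theorem~\ref{thm:main}, suppose that $\mathcal V$ is the whole unit sphere of $\mathbb R^n$. Then with probability at least $1-\delta$,
\[
  \mb{u}_\sharp^\top\mb{A}\mb{v}_\sharp\ \ge\ (1-\epsilon)\,\OPT-2\,\sigma_{r+1}.
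\]
\end{theorem}

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mb{z}=\mb{V}^\top\mb{v}_\star$, so that $\|\mb{z}\|\le1$ and $\mb{M}\mb{z}=\mb{B}\mb{v}_\star$. The set
\begin{equation}\label{eq:H}
  H=\bigl\{\mb{z}+\mb{w}\ :\ \|\mb{w}\|\le\epsilon,\ \ \mb{u}_\star^\top\mb{M}\mb{w}\ge0\bigr\}\subset\mathbb R^r
\end{equation}
contains half of a ball of radius $\epsilon$, and it lies in the ball of radius $1+\epsilon$ about the origin. For the analysis only, give the directions $\mb{c}_i$ independent random lengths $t_i>0$ so that the points $\mb{x}_i=t_i\mb{c}_i$ are independent and uniform in the latter ball. Each lies in $H$ with probability at least $p=\frac12\bigl(\frac{\epsilon}{1+\epsilon}\bigr)^r$. Hence, except with probability $(1-p)^T\le e^{-pT}\le\delta$, some round $i$ has $\mb{x}_i=\mb{z}+\mb{w}\in H$. In that round,
\begin{align}
  \mb{u}_\star^\top\mb{B}\mb{v}_\star=\mb{u}_\star^\top\mb{M}\mb{z}
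  &\le \mb{u}_\star^\top\mb{M}\mb{x}_i
    &&\text{since }\mb{u}_\star^\top\mb{M}\mb{w}\ge0,\notag\\
  &\le \mb{u}_i^\top\mb{M}\mb{x}_i=\mb{u}_i^\top\mb{B}\mb{v}_\star+\mb{u}_i^\top\mb{M}\mb{w}
    &&\text{by the choice of }\mb{u}_i\text{ and }t_i>0,\notag\\
  &\le \mb{u}_i^\top\mb{B}\mb{v}_i+\epsilon\,\|\mb{M}^\top\mb{u}_i\|
    &&\text{by the choice of }\mb{v}_i\text{ and }\|\mb{w}\|\le\epsilon.\label{eq:chain}
\end{align}
The last line is at most $\mb{u}_\sharp^\top\mb{B}\mb{v}_\sharp+\epsilon\sigma_1$. Replacing $\mb{B}$ by $\mb{A}$ changes each of $\mb{u}_\star^\top\mb{B}\mb{v}_\star$ and $\mb{u}_\sharp^\top\mb{B}\mb{v}_\sharp$ by at most $\|\mb{A}-\mb{B}\|=\sigma_{r+1}$, which gives the stated inequality.

As for the running time, a round makes one linear maximization over each feasible set and one multiplication by each of $\mb{M}$, $\mb{M}^\top$ and $\mb{V}$. These products, the sampling and the comparison of values take $O(r\max\{m,n\})$ operations.
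\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
When $\mathcal V$ is the whole sphere, $\OPT\ge0$ and $\mb{u}_i^\top\mb{B}\mb{v}_i=\|\mb{B}^\top\mb{u}_i\|=\|\mb{M}^\top\mb{u}_i\|$, because $\mb{B}\mb{B}^\top=\mb{M}\mb{M}^\top$. Thus~\eqref{eq:chain} gives $\mb{u}_\star^\top\mb{B}\mb{v}_\star\le(1+\epsilon)\,\mb{u}_\sharp^\top\mb{B}\mb{v}_\sharp$. Replacing $\mb{B}$ by $\mb{A}$ as before,
\[
  \mb{u}_\sharp^\top\mb{A}\mb{v}_\sharp\ \ge\ \frac{\OPT-\sigma_{r+1}}{1+\epsilon}-\sigma_{r+1}\ \ge\ (1-\epsilon)\,\OPT-2\,\sigma_{r+1}.\qedhere
\]
\end{proof}

\section{Beyond Sparsity: Other Constraints and Inexact Subroutines}

Sparsity played no role in the proofs, so they cover the structured variants considered in~\cite{spancca}, such as group sparsity and supports prescribed by a graph. Theorem~\ref{thm:main} needs no symmetry of the feasible sets and no assumption on the sign of the optimum. This matters, for example, when both vectors must be nonnegative, since the optimum can then be negative.

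The chain~\eqref{eq:chain} also shows the cost of inexact subroutines. Suppose that, given a coefficient vector $\mb{a}$, each subroutine returns a feasible point whose value is within $\eta\|\mb{a}\|$ of the maximum. The second inequality of the chain then loses at most $\eta\|\mb{M}\mb{x}_i\|\le(1+\epsilon)\eta\sigma_1$, and the third at most $\eta\|\mb{B}^\top\mb{u}_i\|\le\eta\sigma_1$. Nothing else changes, so Theorem~\ref{thm:main} holds with the same $T$ and error $(\epsilon+3\eta)\sigma_1+2\sigma_{r+1}$.

\section{Discussion}

The guarantees of SpanCCA do not depend on its samples covering the sphere. It is enough that one sample is close to the ideal direction and deviates from it on the side that favors $\mb{u}_\star$. The probability of this event is bounded by a ratio of volumes, and both theorems then follow from~\eqref{eq:chain}. We chose the half-ball to keep the proof short, and we do not claim that the resulting number of rounds is optimal.

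\end{document}
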